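\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Dbl}{Dbl}

\title{On the Complexity of Low-Rank Signing and\\ Entrywise Power Factorization of Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a nonnegative $m\times n$ matrix and an integer $r$, low-rank matrix signing (LRMS) asks whether some choice of signs for the entries gives rank at most $r$. Gillis, Saha, Sicilia and Vandaele (2026) proved that LRMS is NP-hard for $r=n-1$ and entries in $\{0,1,2,5\}$. They asked whether LRMS and its least-squares version remain hard for binary matrices. We answer both questions. For a binary matrix, the cases $r=n-1$ and $r=n-2$ reduce to linear algebra modulo~$2$. We show that nothing more can be achieved in polynomial time unless P${}={}$NP: for some constant $\delta>0$, it is NP-hard to distinguish binary matrices with a signing of rank at most $(1-\delta)n$ from those whose signings all have rank at least $n-2$. We then determine the dependence on $r$ up to a logarithmic factor in the exponent. Binary LRMS can be solved in time $2^{\cO(r^2\log r)}+\cO(mn)$ but, under the Exponential Time Hypothesis, not in time $2^{o(r^2)}(mn)^{\cO(1)}$. Finally, entrywise power matrix factorization in the Frobenius norm is NP-hard for binary matrices, for every fixed integer power $p\geq1$ and every fixed rank $r\geq 2$.
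\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix of large rank can sometimes be described by few parameters, because it is the image of a low-rank matrix under an entrywise function. This observation is the basis of nonlinear matrix decompositions~\cite{Saul}. Gillis, Saha, Sicilia and Vandaele~\cite{GSSV} studied the complexity of one such model, entrywise power matrix factorization (EPMF):
\[
X\approx |Y|^{\circ p},\qquad \rank(Y)\leq r,
\]
where $p\geq1$ is a fixed integer. The exact version, \textsc{ExactEPMF}, requires equality, while \textsc{FroEPMF} minimizes the error in the Frobenius norm.

A \emph{signing} of a nonnegative matrix $M$ is a real matrix $Y$ with $|Y|=M$. The smallest rank of a signing is the signless rank $\rank_\pm(M)$~\cite{GG}, and low-rank matrix signing (LRMS) is the problem of deciding whether $\rank_\pm(M)\leq r$. Thus \textsc{ExactEPMF} is LRMS for $M=X^{\circ 1/p}$. For $p=2$ one obtains the square root rank of $X$, which bounds the positive semidefinite rank from above~\cite{GRT}.

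Fawzi et al.~\cite{FGPRT} showed that the square root rank is weakly NP-hard to compute. Strong NP-hardness was proved in~\cite{GSSV}, with matrices that have $n$ columns and entries in $\{0,1,2,5\}$, and with $r=n-1$. The same paper solves LRMS in $2^{\cO(r^3)}(mn)^{\cO(r^2)}$ operations, and in $2^{\cO(r^3)}mn$ operations for generic inputs. It also shows that \textsc{FroEPMF} is NP-hard for $r=2$ and entries in $\{0,1,2^p\}$. Both hardness results are followed by the same open question~\cite[Sections~2.2 and~4]{GSSV}: do they hold for binary matrices?

The binary case is special for two reasons. First, a binary matrix equals all its entrywise powers, so its signless rank and its square root rank coincide. Second, all its signings are congruent modulo~$2$, which makes some questions easy. Carlson, Chandrasekaran, Chang and Kolla~\cite[Theorem~1.2]{CCCK} showed that one can decide in polynomial time whether a bipartite graph has a singular signed adjacency matrix. This is binary LRMS for square matrices and $r=n-1$, the value of $r$ used in the reductions of~\cite{FGPRT,GSSV}.

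\subsection{Contribution of the paper}

Define the \emph{signless nullity} of a matrix $M$ with $n$ columns as $\nu(M)=n-\rank_\pm(M)$. We prove three results on binary matrices.
\begin{enumerate}
\item A signing of nullity at least $\min(2,\nu(M))$ can be found in polynomial time, but it is NP-hard to distinguish $\nu(M)\geq\delta n$ from $\nu(M)\leq2$, where $\delta>0$ is a constant (Theorem~\ref{thm:gap}). Hence it is NP-hard to find a signing of nullity three even when one of linear nullity exists.

\item Under the Exponential Time Hypothesis (ETH), LRMS cannot be solved in time $2^{o(r^2)}(mn)^{\cO(1)}$, even for binary matrices (Theorem~\ref{thm:eth}). For binary matrices, we give an algorithm that runs in time $2^{\cO(r^2\log r)}+\cO(mn)$, with no genericity assumption (Theorem~\ref{thm:algo}). A factor $\log r$ separates the two exponents.

\item \textsc{FroEPMF} is NP-hard for binary matrices, for all fixed integers $p\geq1$ and $r\geq2$ (Theorem~\ref{thm:fro}). The remaining case, $r=1$, reduces to the singular value decomposition~\cite{GSSV}.
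\end{enumerate}
Table~\ref{tab:summary} compares these results with those of~\cite{GSSV}.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & Results of~\cite{GSSV} & Binary matrices (this paper)\\ \hline
LRMS, & NP-hard for $c=1$, & polynomial for $c\leq2$,\\
$r=n-c$ & entries in $\{0,1,2,5\}$ & NP-complete for each fixed $c\geq3$\\ \hline
LRMS, & $2^{\cO(r^3)}(mn)^{\cO(r^2)}$ in general, & $2^{\cO(r^2\log r)}+\cO(mn)$,\\
parameter $r$ & $2^{\cO(r^3)}mn$ for generic inputs & not $2^{o(r^2)}(mn)^{\cO(1)}$ under ETH\\ \hline
\textsc{FroEPMF} & NP-hard for $r=2$, entries in $\{0,1,2^p\}$ & NP-hard for each fixed $r\geq2$
\end{tabular}
\caption{Complexity of LRMS and \textsc{FroEPMF}.}
\label{tab:summary}
\end{table}

\subsection{Proof overview and algorithmic ideas}

\paragraph{Signless nullity.}
A kernel of dimension $d$ attaches a vector of $\Q^d$ to each column, and each row requires a signed sum of these vectors to vanish. In dimension two, every solution modulo~$2$ lifts to the integers. In dimension three, the Fano plane does not lift. We use this failure to force one vector to be twice another, which replaces the entries $2$ and $5$ of~\cite{GSSV}. The gadget works only if it receives three independent vectors. An error-correcting code ensures that almost all gadgets do, as soon as the kernel has dimension three. The PCP theorem then gives the gap.

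\paragraph{Dependence on the rank.}
For the lower bound, we encode a formula with $N$ variables by inner products of sparse vectors. Two vectors with entries in $\{0,\pm1\}$ whose supports share one coordinate have inner product $\pm1$ for all choices of signs. We can therefore identify coordinates until only $\cO(\sqrt N)$ remain. For the algorithm, we first guess $\cO(r\log r)$ columns of one factor, which fixes the parity of all inner products. A wrong row of the other factor can then only give entries that are too large. A correct row is thus a shortest candidate for a quadratic form, and this form has a description of $\cO(r^2\log r)$ bits.

\paragraph{FroEPMF.}
We scale the instance of~\cite{GSSV} so that its entries lie in $[0,1]$, and replace each entry by a pseudorandom binary block. The matrix $|Y|^{\circ p}$ can have large rank when $Y$ has rank two, but a Fourier expansion shows that it cannot correlate with the fluctuations inside the blocks.

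\subsection{Outline and notation of the paper}

Sections~\ref{sec:nullity}, \ref{sec:rank} and~\ref{sec:fro} prove the three results in the order above. Section~\ref{sec:concl} lists what remains open, and the appendix proves two auxiliary lemmas.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $A(i,j)$, $A(i,:)$, $A(:,j)$ for the entries, rows and columns of $A$. The all-ones matrix is $\one_{m\times n}$, the Kronecker product is $\otimes$, and $\|A\|_2$ is the spectral norm. For a vector $x$, $\|x\|$ is the Euclidean norm and $\|x\|_{q}$ the $\ell_q$ norm. For a binary matrix $M$ with $n$ columns, $\rank_2(M)$ is its rank over $\F_2$, and $\nu_2(M)=n-\rank_2(M)$. Logarithms are in base~$2$. ETH states that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $\cO(2^{\varepsilon N})$.

\section{NP-hardness of LRMS for binary matrices}\label{sec:nullity}

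This section and the next concern the following problem.

\medskip\noindent
\fbox{\begin{minipage}{0.98\textwidth}\textsc{Binary LRMS.}

\emph{Given:} a matrix $M\in\{0,1\}^{m\times n}$ and an integer $r$.

\emph{Question:} is $\rank_\pm(M)\leq r$?
\end{minipage}}

\subsection{Nullity one and two}

The next lemma extends the tractable case of~\cite{CCCK} to rectangular matrices and to nullity two.

\begin{lemma}\label{lem:two}
Every binary matrix $M$ satisfies $\min(2,\nu_2(M))\leq\nu(M)\leq\nu_2(M)$. A signing of nullity at least $\min(2,\nu_2(M))$ can be found in polynomial time.
\end{lemma}

\begin{proof}
An odd minor of $M$ remains odd in every signing. Hence $\rank_\pm(M)\geq\rank_2(M)$, which is the upper bound.

Let $k=\min(2,\nu_2(M))$. Compute $Z\in\{0,1\}^{n\times2}$ with $MZ\equiv0\pmod 2$ and $\rank_2(Z)=k$. Fix a row $i$, and consider the vectors $Z(j,:)$ with $M(i,j)=1$. Their sum vanishes modulo~$2$, so $(1,0)$, $(0,1)$ and $(1,1)$ occur among them with the same parity. Cancel equal vectors in pairs by giving them opposite signs. Either no nonzero vector is left, or one of each kind is left, in which case we use $(1,0)+(0,1)-(1,1)=0$. This gives a signing $Y$ with $YZ=0$, and $\rank(Z)\geq k$.
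\end{proof}

\subsection{Signed equations and a doubling gadget}

A \emph{signed equation} is a list $[v_1,\dots,v_\ell]$ of unknowns, possibly with repetitions. Vectors assigned to the unknowns satisfy it if $\pm v_1\pm\dots\pm v_\ell=0$ for some choice of the $\ell$ signs. We write $u:=[v_1,\dots,v_\ell]$ to introduce a new unknown $u$ together with the equation $[u,v_1,\dots,v_\ell]$. For example, $u:=[v,v]$ means that $u\in\{0,\pm2v\}$. Negating any one unknown in a solution gives another solution.

A system of signed equations defines a binary matrix $M$ as follows. Replace each repeated occurrence of an unknown $v$ within an equation by a new copy $v':=[v]$. Then let $M$ be the incidence matrix, with one row per equation and one column per unknown. We have
\begin{equation}\label{eq:dictionary}
\nu(M)\geq d\quad\Longleftrightarrow\quad\text{the system has a solution in $\Q^d$ whose vectors span $\Q^d$.}
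\end{equation}
Indeed, both sides say that $YZ=0$ for some signing $Y$ and some $Z\in\Q^{n\times d}$ of rank $d$, the vectors being the rows of $Z$.

Given three unknowns $a,b,c$, the \emph{doubling gadget} introduces
\[
s:=[a,b,c],\quad u:=[a,b],\quad v:=[b,c],\quad w:=[a,c],\quad w':=[a,c],\quad f:=[a,a],
\]
and imposes the equations
\[
[s,u,c],\qquad [s,v,a],\qquad [s,w,b],\qquad [u,v,w'],\qquad [f,w,w'].
\]
We denote its output $f$ by $\Dbl(a,b,c)$. The gadget is based on the classical proof that the Fano plane has no real representation~\cite{Whitney}: the points $w$ and $w'$ coincide modulo~$2$, but not over~$\R$.

\begin{lemma}\label{lem:double}
For all vectors $a,b,c$, the gadget has a solution with $f=2a$. If $a,b,c$ are linearly independent, then every solution has $f=\pm2a$.
\end{lemma}

\begin{proof}
For the first claim, take $s=a+b+c$, $u=a+b$, $v=b+c$, $w=a+c$, $w'=a-c$ and $f=2a$.

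For the second, negate some of $a,b,c$ so that $s=a+b+c$. The vector $u=\pm s\pm c$ lies in the span of $a$ and $b$, so $u=\pm(a+b)$. In the same way, $v=\pm(b+c)$ and $w=\pm(a+c)$. The vector $w'=\pm u\pm v$ lies in the span of $a$ and $c$, so $w'=\pm(a-c)$. Hence $f=\pm w\pm w'\in\{\pm2a,\pm2c\}$. Since $f$ is a multiple of $a$, we get $f=\pm2a$.
\end{proof}

\subsection{Nullity two versus linear nullity}

Both of our reductions to \textsc{Binary LRMS} start from the following problem~\cite{Schaefer}.

\medskip\noindent
\fbox{\begin{minipage}{0.98\textwidth}\textsc{Monotone 1-in-3SAT.}

\emph{Given:} a formula $\phi$ on $N$ Boolean variables whose clauses are triples of distinct variables.

\emph{Question:} is there an assignment that makes exactly one variable true in each clause?
\end{minipage}}
\medskip

We need its hardness in the following standard form, which is derived in Appendix~\ref{app}.

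\begin{lemma}\label{lem:sat}
There are constants $D$ and $\gamma>0$ such that the following holds for formulas in which each variable occurs in at least one and at most $D$ clauses.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish satisfiable formulas from those for which every assignment violates more than $\gamma N$ clauses.
\item[(b)] Under ETH, satisfiability cannot be decided in time $2^{o(N)}$.
\end{enumerate}
\end{lemma}

We also need explicit $\F_2$-linear codes over an alphabet $\F_2^C$ of constant size, with positive rate and relative distance close to one. Concatenated codes have these properties~\cite{Forney}; see also~\cite{ABNNR}. All large lengths are obtained by repeating a shorter code and padding with zeros. In terms of the columns of a generator matrix, the statement is as follows.

\begin{lemma}[\cite{Forney,ABNNR}]\label{lem:code}
For every $\eta>0$ there are constants $C$ and $\rho>0$ with the following property. For all large $N$, one can compute in time polynomial in $N$ an integer $k$ with $\rho N\leq k\leq CN$ and vectors $g_{x,1},\dots,g_{x,C}\in\F_2^k$, $x\in[N]$, such that each nonzero linear form on $\F_2^k$ vanishes on all of $g_{x,1},\dots,g_{x,C}$ for at most $\eta N$ indices $x$.
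\end{lemma}

\paragraph{The reduction.}
Let $\phi$ be a formula as in Lemma~\ref{lem:sat}, with $N$ large and with variable set $[N]$. Apply Lemma~\ref{lem:code} with $\eta=\gamma/(7D)$. Starting from $k$ unknowns $z_1,\dots,z_k$, we build a system in three parts.
\begin{itemize}
\item \emph{Probes.} For each variable $x$ and each $i\in[C]$, introduce the probe
\[
y_{x,i}:=[\,z_a : g_{x,i}(a)=1\,].
\]
Let $P_x=\{y_{x,1},\dots,y_{x,C}\}$. Let $Q_x$ be the union of the sets $P_{x'}$ over all $x'$ that share a clause with $x$, including $x$ itself.

\item \emph{Variables.} For each variable $x$ and each $y\in Q_x$, introduce $t_{x,y}:=[y,y]$. For each pair of distinct probes $y,y'\in Q_x$, introduce a new unknown $s:=[y,y']$ and impose
\begin{equation}\label{eq:consistency}
[\,t_{x,y},\ t_{x,y'},\ s,\ s\,].
\end{equation}

\item \emph{Clauses.} For each clause $(x_1,x_2,x_3)$ and each ordered triple $(y,y',y'')$ of distinct probes in $P_{x_1}$, add two gadgets $f=\Dbl(y,y',y'')$ and $f'=\Dbl(f,y',y'')$, and impose
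\begin{equation}\label{eq:clause}
[\,f',\ t_{x_1,y},\ t_{x_2,y},\ t_{x_3,y}\,].
\end{equation}
\end{itemize}
Let $M_\phi\in\{0,1\}^{m\times n}$ be the matrix of this system, with zero rows added if necessary so that $m\geq n$. Since $|Q_x|\leq3DC$, both $m$ and $n$ are $\Theta(N)$. In particular, $k\geq\delta n$ for a constant $\delta>0$.

\begin{theorem}\label{thm:gap}
There is a constant $\delta>0$ for which it is NP-hard to distinguish, given $M\in\{0,1\}^{m\times n}$ with $n\leq m=\cO(n)$, between
\[
\rank_\pm(M)\leq(1-\delta)n\qquad\text{and}\qquad\rank_\pm(M)\geq n-2.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sat}(a), it suffices to prove two implications.

\medskip\noindent
\textbf{If $\phi$ is satisfiable, then $\nu(M_\phi)\geq k$.}
Let $z_1,\dots,z_k$ be the standard basis of $\Q^k$, and let each probe be the sum of the vectors in its list. Given a satisfying assignment, put $t_{x,y}=0$ if $x$ is true and $t_{x,y}=2y$ if $x$ is false. Then~\eqref{eq:consistency} holds with $s=y+y'$. By Lemma~\ref{lem:double}, we can take $f=2y$ and $f'=4y$. Each clause has exactly two false variables, so~\eqref{eq:clause} holds. The claim follows from~\eqref{eq:dictionary}.

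\medskip\noindent
\textbf{If $\nu(M_\phi)\geq3$, then some assignment violates at most $\gamma N$ clauses.}
By~\eqref{eq:dictionary}, the system has a solution that spans $\Q^3$. We identify the unknowns with their values.

\medskip\noindent
\emph{Step 1: most variables have three independent probes.}
Every unknown other than $z_1,\dots,z_k$ is a signed sum of earlier unknowns. Hence $z_1,\dots,z_k$ span $\Q^3$, and the additive group that they generate is a lattice of rank three. After a change of basis, this lattice is $\Z^3$. The linear map
\[
\pi:\F_2^k\to\F_2^3,\qquad \pi(g)=\sum_a g(a)z_a \bmod 2,
\]
is then surjective, and $y_{x,i}\equiv\pi(g_{x,i})\pmod 2$.

Call $x$ \emph{good} if $P_x$ spans $\F_2^3$ modulo~$2$. In that case three probes of $P_x$ have an odd determinant, so they are independent over $\Q$. If $x$ is not good, then $\lambda\circ\pi$ vanishes on $g_{x,1},\dots,g_{x,C}$ for one of the seven nonzero linear forms $\lambda$ on $\F_2^3$. Each $\lambda\circ\pi$ is nonzero because $\pi$ is surjective. By Lemma~\ref{lem:code}, at most $7\eta N$ variables are not good.

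\medskip\noindent
\emph{Step 2: each good variable has a truth value.}
Let $x$ be good, and let $y,y'\in Q_x$ be linearly independent. Write $t_{x,y}=2\alpha y$ and $t_{x,y'}=2\alpha'y'$ with $\alpha,\alpha'\in\{0,\pm1\}$. In~\eqref{eq:consistency}, the sum $\pm s\pm s$ is either $0$ or $\pm2y\pm2y'$. Hence $|\alpha|=|\alpha'|$. The same conclusion holds if $y$ and $y'$ are nonzero and parallel, since some probe of $P_x$ is then independent of each of them. Therefore either $t_{x,y}=0$ for all $y\in Q_x$, and we declare $x$ true, or $t_{x,y}=\pm2y$ for all $y\in Q_x$, and we declare $x$ false. The other variables receive arbitrary values.

\medskip\noindent
\emph{Step 3: clauses with three good variables are satisfied.}
For such a clause $(x_1,x_2,x_3)$, choose independent probes $y,y',y''\in P_{x_1}$. Two applications of Lemma~\ref{lem:double} give $f=\pm2y$ and $f'=\pm4y$. By~\eqref{eq:clause}, $4y$ is a sum of terms $\pm2y$, one for each false variable of the clause. So exactly two of its variables are false. Hence at most $7\eta N\cdot D=\gamma N$ clauses are violated.
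\end{proof}

\begin{corollary}\label{cor:threshold}
Fix an integer $c\geq1$. \textsc{Binary LRMS} with $r=n-c$ is solvable in polynomial time if $c\leq2$, and is NP-complete if $c\geq3$. The same holds for \textsc{ExactEPMF} on binary matrices, for every $p\geq1$. Unless P${}={}$NP, the square root rank of binary matrices has no polynomial-time approximation scheme.
\end{corollary}

\begin{proof}
For $c\leq2$, Lemma~\ref{lem:two} shows that $\nu(M)\geq c$ if and only if $\nu_2(M)\geq c$. The problem is in NP because a signing is a certificate. The hardness claims follow from Theorem~\ref{thm:gap}, since $\delta n\geq c$ for large $n$. Finally, $M^{\circ1/p}=M$ for binary $M$.
\end{proof}

\paragraph{Discussion.}
The constant $2$ in Lemma~\ref{lem:two} is also optimal without any complexity assumption. The vectors in the first half of the proof of Theorem~\ref{thm:gap} satisfy all equations modulo~$2$, whatever the truth assignment. So $\nu_2(M_\phi)\geq\delta n$ for every $\phi$, whereas $\nu(M_\phi)=2$ if every assignment violates more than $\gamma N$ clauses.

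\section{Dependence on the rank for binary matrices}\label{sec:rank}

The reduction of Section~\ref{sec:nullity} uses a rank that is linear in the number of Boolean variables. We now reduce the rank to $\cO(\sqrt N)$, and then show that the resulting lower bound is nearly attained.

\subsection{A lower bound under ETH}

Let $\cA$ and $\cB$ be indexed families of subsets of a finite set $V$. We call $(\cA,\cB)$ \emph{signable} if there are vectors $w_A,h_B\in\{0,\pm1\}^V$, with supports $A$ and $B$, such that
\[
|w_A^\top h_B|\leq1\qquad\text{for all }A\in\cA,\ B\in\cB.
\]
Note that $w_A^\top h_B\equiv|A\cap B|\pmod 2$. The condition is void if $|A\cap B|\leq1$, and it means $w_A^\top h_B=0$ if $|A\cap B|$ is even.

\begin{lemma}\label{lem:families}
Let $r=|V|$. Let the rows of $W_0$ and the columns of $H_0$ be the incidence vectors of the sets in $\cA$ and $\cB$, respectively. The binary matrix
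\[
M=\begin{pmatrix}I_r&H_0\\ W_0&W_0H_0\bmod2\end{pmatrix}
\]
has $\rank_2(M)=r$. It has $\rank_\pm(M)\leq r$ if and only if $(\cA,\cB)$ is signable.
\end{lemma}

\begin{proof}
Over any field, $\left(\begin{smallmatrix}I_r&H\\ W&K\end{smallmatrix}\right)$ has rank at least $r$, with equality if and only if $K=WH$. This gives the first claim. Every signing of $M$ has this form after some rows are negated. So $\rank_\pm(M)\leq r$ if and only if $W_0$ and $H_0$ have signings $W$ and $H$ with $|WH|=W_0H_0\bmod 2$. By parity, this equality holds exactly when all entries of $WH$ have absolute value at most one.
\end{proof}

\paragraph{The reduction.}
Given a formula $\phi$ as in Lemma~\ref{lem:sat}, we build a graph $\Gamma$ on a vertex set $V$.
\begin{itemize}
\item Each variable $x$ has its own $4$-cycle $(x^1,x^2,x^3,x^4)$.
\item Each clause $c=(x_1,x_2,x_3)$ has its own six vertices $o,o',c_0,c_1,c_2,c_3$, and both $o$ and $o'$ are adjacent to $c_0,\dots,c_3$.
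\item For each clause and each $i\in[3]$, the cycle $(o,c_0,o',c_i)$ is joined to the cycle of $x_i$ by the edges $ox_i^1$, $c_0x_i^2$, $o'x_i^3$ and $c_ix_i^4$. The two cycles are then opposite faces of a cube. We call its four other faces \emph{squares}.
\end{itemize}
The graph is bipartite, with the vertices $o,o',x^2,x^4$ on one side. In particular, the squares have no chords. Viewing edges and squares as vertex sets, define
\begin{align*}
\cA&:\ \text{all edges, all squares, and the sets } A_c=\{o,c_0,c_1,c_2,c_3\},\\
\cB&:\ \text{all edges, and the sets } B_c=\{o',c_0,c_1,c_2,c_3\}.
\end{align*}

\begin{lemma}\label{lem:sparse}
The pair $(\cA,\cB)$ is signable if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
Consider signs $\sigma_{uv}\in\{\pm1\}$ on the edges, and vectors $w_A,h_B$ such that
\begin{equation}\label{eq:follow}
w_A(u)w_A(v)=\sigma_{uv}\ \text{ for all edges }uv\subseteq A,\qquad
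h_B(u)h_B(v)=-\sigma_{uv}\ \text{ for all edges }uv\subseteq B.
\end{equation}
For a clause $c$, put $\tau_i=\sigma_{oc_i}\sigma_{o'c_i}$. Then~\eqref{eq:follow} gives $w_{A_c}^\top h_{B_c}=\pm(\tau_0+\tau_1+\tau_2+\tau_3)$. Therefore
\begin{equation}\label{eq:tau}
w_{A_c}^\top h_{B_c}=0\quad\Longleftrightarrow\quad \tau_0\tau_i=1\text{ for exactly one }i\in[3].
\end{equation}

\textbf{If part.}
Take a satisfying assignment. Give the sign $-1$ to the edge $x^3x^4$ when $x$ is false, and to the edge $o'c_i$ when $x_i$ is false. Give the sign $+1$ to all other edges. Each square has zero or two negative edges, and every other set in $\cA$ or $\cB$ induces a tree. Hence vectors satisfying~\eqref{eq:follow} exist.

A square meets a set $B_c$ in nothing, a vertex or an edge. So if $|A\cap B|\geq2$, then either $A\cap B$ is an edge or $(A,B)=(A_c,B_c)$ for some $c$. The inner product vanishes by~\eqref{eq:follow} in the first case, and by~\eqref{eq:tau} in the second.

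\textbf{Only if part.}
Suppose that the pair is signable. For each edge $e=uv$, put $\sigma_{uv}=w_e(u)w_e(v)$. If $e\subseteq B$, then $w_e^\top h_B=0$, which is the second condition of~\eqref{eq:follow}. It holds in particular for $B=e$. If $e\subseteq A$, then $w_A^\top h_e=0$, which now gives the first condition.

It follows that the product of the signs around each square is $1$. Multiply these identities over the four squares of a cube. Each joining edge appears twice, so the product of the signs around the cycle of $x_i$ equals $\tau_0\tau_i$. Declare a variable true if the product around its cycle is $1$. By~\eqref{eq:tau}, every clause is satisfied.
\end{proof}

We shrink $V$ with a harmonious coloring, that is, a proper coloring in which each pair of colors appears on at most one edge. Graphs of bounded degree have such colorings with $\cO(\sqrt{|V|})$ colors~\cite{LM}, a fact used for other ETH lower bounds in~\cite{ALSZ}. We include the short greedy argument.

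\begin{lemma}\label{lem:compress}
Join two elements of $V$ if they lie in a common set of $\cA$ or $\cB$, and suppose that this graph has maximum degree at most a constant $\Delta$. One can compute in polynomial time a map $\chi:V\to[r]$, with $r=\Theta(\sqrt{|V|})$, such that the families $(\chi(A))_{A\in\cA}$ and $(\chi(B))_{B\in\cB}$ form a signable pair if and only if $(\cA,\cB)$ is signable.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt{|V|}\rceil$. Color the vertices one at a time, and maintain three properties:
(i) colored vertices at distance one or two have different colors;
(ii) distinct edges with both ends colored have different pairs of colors;
(iii) each color is used at most $\ell$ times.

For a new vertex $v$, property (i) excludes at most $\Delta^2$ colors, and (iii) excludes at most $\ell$. By (i), two edges at $v$ receive different pairs of colors. An edge $vu$ repeats the pair of an old edge only if $v$ takes the color of a neighbor of a vertex colored like $u$. This excludes at most $\Delta^2\ell$ colors in total. Hence $r=\Delta^2(\ell+1)+\ell+1$ colors suffice.

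The map $\chi$ is injective on each set, so the sign vectors on $A$ correspond to those on $\chi(A)$, and likewise for $B$. If $|\chi(A)\cap\chi(B)|\leq1$, then $|A\cap B|\leq1$, and the condition on $(A,B)$ is void in both instances. Otherwise, any two common colors appear on an edge inside $A$ and on an edge inside $B$. These edges coincide by (ii). So $\chi(A)\cap\chi(B)=\chi(A\cap B)$, and the inner product is the same in both instances.
\end{proof}

\begin{theorem}\label{thm:eth}
Under ETH, \textsc{Binary LRMS} cannot be solved in time $2^{o(r^2)}(mn)^{\cO(1)}$. This holds even if $m,n=\cO(r^2)$ and $r=\rank_2(M)$.
\end{theorem}

\begin{proof}
The graph $\Gamma$ has $\Theta(N)$ vertices. Each set of $\cA$ or $\cB$ has at most five elements, and each vertex lies in $\cO(D)$ sets. By Lemmas~\ref{lem:families}--\ref{lem:compress}, we obtain in polynomial time a binary matrix $M$ with $m,n=\cO(N)$ and $r=\rank_2(M)=\Theta(\sqrt N)$, such that $\rank_\pm(M)\leq r$ if and only if $\phi$ is satisfiable. An algorithm with the stated running time would contradict Lemma~\ref{lem:sat}(b).
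\end{proof}

\subsection{A nearly matching algorithm}

The factor $2^{\cO(r^3)}$ in~\cite[Theorem~3.2]{GSSV} comes from guessing $\binom{r+1}{2}$ vectors whose outer products span all the others. For binary matrices, it is enough to guess the sum of these outer products, together with generators of a lattice. Both devices were used by Fiorini, Macchia and Pashkovich~\cite[Theorems~18 and~19]{FMP} to count the maximal binary matrices of a given rank. The following parity argument makes them applicable when the signs are unknown.

\begin{lemma}\label{lem:certificate}
Let $M$ be binary, and suppose that $M(i,j)=|w_i^\top h_j|$ for all $i,j$, where $w_i\in\R^k$ and the vectors $h_j\in\{0,\pm1\}^k$ span $\R^k$. There are a set $J\subseteq[n]$ with $|J|\leq k+k\log k$, and a matrix $G\in\Z^{k\times k}$ with entries in $[-k^2,k^2]$, with the following properties. The vectors $h_j$, $j\in J$, span $\R^k$. Moreover, for each $i$, every minimizer $w$ of $w^\top Gw$ over
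\begin{equation}\label{eq:Ri}
R_i=\{w\in\R^k:\ |w^\top h_j|=M(i,j)\text{ for all }j\in J\}
\end{equation}
satisfies $|w^\top h_j|=M(i,j)$ for all $j\in[n]$.
\end{lemma}

\begin{proof}
Start with $k$ independent vectors $h_j$. They generate a sublattice of $\Z^k$ of index at most $k!\leq k^k$. As long as some $h_j$ lies outside the current lattice, add it. Each addition divides the index by at least two. We obtain a set $J$ of the stated size such that every $h_j$ is an integer combination of the vectors indexed by $J$.

Choose $Q\subseteq[n]$ with $|Q|\leq\binom{k+1}{2}\leq k^2$ such that the matrices $h_jh_j^\top$, $j\in Q$, span all the matrices $h_jh_j^\top$, $j\in[n]$. Put $G=\sum_{j\in Q}h_jh_j^\top$.

Let $w\in R_i$. For $j\in J$ we have $(w-w_i)^\top h_j\in\{0,\pm2\}$. By the choice of $J$, the number $(w-w_i)^\top h_j$ is an even integer for every $j\in[n]$. So $w^\top h_j$ is an integer with the parity of $M(i,j)$. Since $M(i,j)\in\{0,1\}$, this implies
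\begin{equation}\label{eq:onesided}
(w^\top h_j)^2\geq M(i,j)=(w_i^\top h_j)^2\qquad\text{for all }j\in[n].
\end{equation}
Summing over $Q$ gives $w^\top Gw\geq w_i^\top Gw_i$. As $w_i\in R_i$, a minimizer $w$ must satisfy~\eqref{eq:onesided} with equality for all $j\in Q$. In other words, $ww^\top-w_iw_i^\top$ is orthogonal to $h_jh_j^\top$ for all $j\in Q$, and hence for all $j\in[n]$.
\end{proof}

\begin{theorem}\label{thm:algo}
Given $M\in\{0,1\}^{m\times n}$ and $r\geq2$, a deterministic algorithm finds a signing of $M$ of rank at most $r$, or reports that none exists, in time $2^{\cO(r^2\log r)}+\cO(mn)$.
\end{theorem}

\begin{proof}
We may assume that $M\neq0$.

\medskip\noindent
\textbf{Step 1: Removing duplicates.}
Remove repeated rows and columns by radix sort. This preserves $\rank_\pm(M)$, since a copy can take the signs of its original. If more than $2^r$ rows or more than $2^r$ columns remain, then $\rank_\pm(M)\geq\rank_2(M)>r$, and we stop.

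\medskip\noindent
\textbf{Step 2: Branching.}
Enumerate all $k\in[r]$, all sets $J$ of at most $k+k\log k$ columns, all families $(h_j)_{j\in J}$ in $\{0,\pm1\}^k$ that span $\R^k$, and all $G\in\Z^{k\times k}$ with entries in $[-k^2,k^2]$.

\medskip\noindent
\textbf{Step 3: Selecting the rows.}
For each $i$, compute the set $R_i$ of~\eqref{eq:Ri}. To do so, fix $k$ independent vectors $h_j$, solve the $2^k$ linear systems $w^\top h_j=\pm M(i,j)$, and test the other conditions. Discard the branch if $R_i$ is empty. Otherwise, let $w_i'$ minimize $w^\top Gw$ over $R_i$.

\medskip\noindent
\textbf{Step 4: Selecting the columns.}
For each column $j$, search for $h_j'\in\{0,\pm1\}^k$ with $|w_i'^\top h_j'|=M(i,j)$ for all $i$. If every search succeeds, restore the duplicates and return the matrix $(w_i'^\top h_j')$. If no branch succeeds, report that $\rank_\pm(M)>r$.

\medskip\noindent
\textbf{Correctness.}
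Any returned matrix is a signing of rank at most $r$. Conversely, let $Y$ be a signing of rank $k\leq r$. Write $Y=WH$, where $H$ consists of $k$ independent rows of $Y$. The columns $h_j$ of $H$ lie in $\{0,\pm1\}^k$ and span $\R^k$, so Lemma~\ref{lem:certificate} applies. In the branch that contains its data, $|w_i'^\top h_j|=M(i,j)$ for all $i,j$. Hence Step~4 succeeds.

\medskip\noindent
\textbf{Running time.}
Removing and restoring duplicates takes time $\cO(mn)$. There are at most
\[
r\,(1+2^r3^r)^{r+r\log r}\,(2r^2+1)^{r^2}=2^{\cO(r^2\log r)}
\]
branches. Each takes $2^{\cO(r)}$ operations on rational numbers with $r^{\cO(1)}$ bits.
\end{proof}

\section{NP-hardness of FroEPMF for binary matrices}\label{sec:fro}

Fix an integer $p\geq1$. For a nonnegative matrix $X$, let
\[
\opt_r(X)=\min_{\rank(Y)\leq r}\big\|X-|Y|^{\circ p}\big\|_F^2 .
\]

\noindent
\fbox{\begin{minipage}{0.98\textwidth}\textsc{Binary FroEPMF} (with $p$ and $r$ fixed).

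\emph{Given:} a binary matrix $B$ and a positive integer $T$.

\emph{Question:} is $\opt_r(B)\leq T$?
\end{minipage}}
\medskip

We use three elementary facts. First, the minimum is attained, and comparison with $Y=0$ shows that every minimizer has $\||Y|^{\circ p}\|_F\leq2\|X\|_F$. Second, some minimizer has equal rows wherever $X$ has equal rows, and equal columns wherever $X$ has equal columns. To obtain it, replace the rows of each class by the one with the smallest error, and then do the same for the columns. Third, the second fact and homogeneity give
\begin{equation}\label{eq:blowup}
\opt_r(\beta X\otimes\one_{L\times L})=\beta^2L^2\opt_r(X)\qquad\text{for all }\beta>0.
\end{equation}

\paragraph{The starting point.}
For $A\in\{\pm1\}^{s\times t}$, let $\mu(A)$ be the maximum of $u^\top Av$ over all sign vectors $u$ and $v$. Deciding whether $\mu(A)\geq K$ for a given integer $K$ is NP-hard~\cite{GV}. We use the following result~\cite[Theorem~4.1]{GSSV}. From $A$ one can compute in polynomial time a matrix $X\in\{0,1,2^p\}^{m\times n}$, independent of $K$, such that for all integers $1\leq K<st$,
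\begin{equation}\label{eq:source}
\opt_2(X)\leq\frac{st-K}{2}\quad\Longleftrightarrow\quad\mu(A)\geq K.
\end{equation}
Since $\mu(A)\equiv st\pmod 2$, we may assume that $K\equiv st\pmod2$. We may also assume that $2\leq K<st$: smaller values give yes-instances, and $\mu(A)=st$ exactly when $A$ has rank one. The conditions $\mu(A)\geq K$ and $\mu(A)\geq K-1$ are then equivalent. Applying~\eqref{eq:source} to both, with the integer $T_0=(st-K)/2$, shows that it is NP-hard to distinguish
\begin{equation}\label{eq:halfgap}
\opt_2(X)\leq T_0\qquad\text{from}\qquad\opt_2(X)>T_0+\tfrac12 .
\end{equation}

Replacing entries by pseudorandom blocks is a known way to remove weights from a hard instance; see, e.g.,~\cite{AA,GV}. The next lemma justifies it for our nonlinear model.

\begin{lemma}\label{lem:fourier}
Let $\rank(Y)\leq2$ and $Z=|Y|^{\circ p}$. Every real matrix $E$ of the same size satisfies
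\[
|\langle E,Z\rangle|\leq3^p\,\|E\|_2\,\|Z\|_F .
\]
\end{lemma}

\begin{proof}
The claim is clear if $Y$ has one column. Otherwise write $Y=WH$, where $H$ has two independent rows. Then $x\mapsto\|x^\top H\|_{2p}$ is a norm on $\R^2$. By John's theorem~\cite{John}, it is within a factor $\sqrt2$ of a Euclidean norm. After a change of basis in $\R^2$, we may therefore assume that
\[
\|x\|\leq\|x^\top H\|_{2p}\leq\sqrt2\,\|x\|\qquad\text{for all }x\in\R^2.
\]
Put $a_i=\|W(i,:)\|^p$ and $b_j=\|H(:,j)\|^p$. The left inequality, applied to the rows of $W$, gives $\|a\|\leq\|Z\|_F$. The right inequality, applied to the two coordinate vectors, gives
\[
\|b\|^2\leq2^{p-1}\sum_j\big(H(1,j)^{2p}+H(2,j)^{2p}\big)\leq4^p .
\]
In polar coordinates, $Z(i,j)=a_ib_j|\cos(\theta_i-\varphi_j)|^p$. The coefficients of the Fourier series
\[
|\cos\theta|=\frac2\pi\sum_{\ell\in\Z}\frac{(-1)^\ell}{1-4\ell^2}\,e^{2\mathrm{i}\ell\theta}
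\]
have absolute sum $4/\pi$. Hence $|\cos\theta|^p=\sum_\ell c_\ell e^{2\mathrm{i}\ell\theta}$ with $\sum_\ell|c_\ell|\leq(4/\pi)^p$. It follows that
\[
|\langle E,Z\rangle|\leq\sum_\ell|c_\ell|\,\Big|\sum_{i,j}a_ie^{2\mathrm{i}\ell\theta_i}\,E(i,j)\,b_je^{-2\mathrm{i}\ell\varphi_j}\Big|
\leq\Big(\frac4\pi\Big)^p\|E\|_2\,\|a\|\,\|b\|,
\]
and the claim follows from $8/\pi\leq3$.
\end{proof}

The second lemma, proved in Appendix~\ref{app}, raises the rank by one.

\begin{lemma}\label{lem:lift}
Given a binary matrix $B$, one can compute in polynomial time a binary matrix $B'$ such that $\opt_r(B)-1\leq\opt_{r+1}(B')\leq\opt_r(B)$ for all $r\geq1$.
\end{lemma}

\paragraph{The reduction.}
Let $X\in\{0,1,2^p\}^{m\times n}$ and $T_0$ be as in~\eqref{eq:halfgap}, and fix $r\geq2$. Put $q=2^p$, and let $L=q^d$ be the smallest power of $q$ with $\sqrt L\geq32\cdot12^p\,rmn$. Let $R$ be the binary $L\times L$ matrix indexed by $\F_q^d$ in which $R(\xi,\zeta)=1$ if and only if $\xi^\top\zeta=0$. Form the binary matrix $B$ by replacing the entries $0$, $1$ and $2^p$ of $X$ by the $L\times L$ blocks $0$, $R$ and $\one_{L\times L}$, respectively.

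\begin{theorem}\label{thm:fro}
For all fixed integers $p\geq1$ and $r\geq2$, \textsc{Binary FroEPMF} is NP-hard.
\end{theorem}

\begin{proof}
\textbf{Step 1: $B$ is spectrally close to a blow-up of $X$.}
Let $\bar B=q^{-1}X\otimes\one_{L\times L}$ and $E=B-\bar B$. Summing over the nontrivial additive characters $\psi$ of $\F_q$, we have
\[
R(\xi,\zeta)-\frac1q=\frac1q\sum_{\psi\neq1}\psi(\xi^\top\zeta).
\]
Each of the $q-1$ matrices $(\psi(\xi^\top\zeta))_{\xi,\zeta}$ has orthogonal rows of norm $\sqrt L$. So $\|R-q^{-1}\one_{L\times L}\|_2\leq\sqrt L$. The matrix $E$ is the Kronecker product of a binary $m\times n$ matrix with $R-q^{-1}\one_{L\times L}$. Hence $\|E\|_2\leq\sqrt{mnL}$.

\medskip\noindent
\textbf{Step 2: comparing the optimal values at rank two.}
Put $\lambda=L^2/q^2$ and $\kappa=\|B\|_F^2-\|\bar B\|_F^2$. For every matrix $Z$,
\[
\|B-Z\|_F^2=\|\bar B-Z\|_F^2+\kappa-2\langle E,Z\rangle .
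\]
Let $Z=|Y|^{\circ p}$, where $Y$ is a minimizer at rank two for either $B$ or $\bar B$. Both matrices have entries in $[0,1]$, so $\|Z\|_F\leq2L\sqrt{mn}$. Lemma~\ref{lem:fourier} and the choice of $L$ give
\[
2|\langle E,Z\rangle|\leq4\cdot3^p\,mnL^{3/2}\leq\lambda/8 .
\]
By~\eqref{eq:blowup}, $\opt_2(\bar B)=\lambda\opt_2(X)$. Therefore
\[
\big|\opt_2(B)-\kappa-\lambda\opt_2(X)\big|\leq\lambda/8 .
\]
Set $T=\kappa+\lambda(T_0+\frac18)$. This is a positive integer, because $\lambda$ is a multiple of $8$ and $\kappa$ is a nonnegative integer ($R$ has at least $L^2/q$ ones). In the first case of~\eqref{eq:halfgap}, $\opt_2(B)\leq T$. In the second, $\opt_2(B)>T+\lambda/4\geq T+r$.

\medskip\noindent
\textbf{Step 3: raising the rank.}
Apply Lemma~\ref{lem:lift} a total of $r-2$ times. We obtain a binary matrix $B^\ast$ of polynomial size with $\opt_2(B)-(r-2)\leq\opt_r(B^\ast)\leq\opt_2(B)$. Thus $\opt_r(B^\ast)\leq T$ in the first case of~\eqref{eq:halfgap}, and $\opt_r(B^\ast)>T$ in the second.
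\end{proof}

\section{Conclusion}\label{sec:concl}

Both LRMS and \textsc{FroEPMF} remain NP-hard for binary matrices, which answers the two questions of~\cite{GSSV}. For LRMS, hardness begins at nullity three instead of one, and it then holds with a linear gap (Theorem~\ref{thm:gap}). Under ETH, the optimal dependence on the rank for binary matrices is $2^{r^{2+o(1)}}$ (Theorems~\ref{thm:eth} and~\ref{thm:algo}).

Three questions remain. First, we do not know whether the factor $\log r$ in Theorem~\ref{thm:algo} is needed. The same factor separates the bounds of~\cite{FMP} on the number of $2$-level polytopes. Second, the hard instances of Corollary~\ref{cor:threshold} are rectangular, and we have not settled the case of square matrices with $r=n-3$. Third, our lower bounds concern the worst case, and do not apply to the generic inputs of~\cite[Theorem~3.8]{GSSV}.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

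\begin{proof}[Proof of Lemma~\ref{lem:sat}]
For 3-SAT with a bounded number of occurrences of each variable, (a) follows from the PCP theorem~\cite{ALMSS,PY}, and (b) from the sparsification lemma~\cite{IPZ}. We translate such a formula with standard gadgets.

For each variable $x$, introduce new variables $\bar x,f,g,h,h'$ and the 1-in-3 clauses
\[
(f,g,h),\qquad(f,g,h'),\qquad(f,h,h'),\qquad(x,\bar x,g).
\]
The first three hold exactly when $f$ is true and $g,h,h'$ are false. The fourth then makes $\bar x$ the negation of $x$. For each clause $a\vee b\vee c$, with a literal repeated if the clause is shorter, introduce new variables $u_1,\dots,u_4$ and the 1-in-3 clauses
\[
(\bar a,u_1,u_2),\qquad(b,u_2,u_3),\qquad(\bar c,u_3,u_4).
\]
When the negations are correct, these can be satisfied if and only if $a\vee b\vee c$ is true.

The translation has linear size, keeps the number of occurrences bounded, and preserves satisfiability. An assignment that violates $t$ of the new clauses violates $\cO(t)$ of the original ones. Hence both statements carry over.
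\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $K$ be the number of entries of $B$. Put $N=K\big(4p(3K)^{2p}\big)^p$, and let $B'$ be block diagonal with blocks $B$ and $\one_{N\times N}$. Fitting the second block exactly shows that $\opt_{r+1}(B')\leq\opt_r(B)\leq K$.

For the lower bound, take a minimizer for $B'$ whose last $N$ rows are equal and whose last $N$ columns are equal. Keeping one copy of each gives a matrix $\left(\begin{smallmatrix}Y_0&u\\ v^\top&\alpha\end{smallmatrix}\right)$ of rank at most $r+1$, with
\[
\opt_{r+1}(B')=\big\|B-|Y_0|^{\circ p}\big\|_F^2+N\sum_i u_i^{2p}+N\sum_j v_j^{2p}+N^2(1-|\alpha|^p)^2\leq K .
\]
Hence $|\alpha|\geq\frac12$, all $|u_i|$ and $|v_j|$ are at most $(K/N)^{1/(2p)}$, and the entries of $Y_0$ have absolute value at most $1+\sqrt K\leq2K$. The Schur complement $Y_1=Y_0-uv^\top/\alpha$ has rank at most $r$. Its entries differ from those of $Y_0$ by at most
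\[
\varepsilon=2(K/N)^{1/p}=\frac{1}{2p(3K)^{2p}},
\]
so they lie in $[-3K,3K]$. On this interval, the function $y\mapsto(b-|y|^p)^2$, with $b\in\{0,1\}$, has Lipschitz constant at most $2p(3K)^{2p-1}$. Summing over the $K$ entries gives
\[
\opt_r(B)\leq\big\|B-|Y_1|^{\circ p}\big\|_F^2\leq\opt_{r+1}(B')+2pK(3K)^{2p-1}\varepsilon\leq\opt_{r+1}(B')+1. \qedhere
\]
\end{proof}

\end{document}
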